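# Decision-Admissible Denoising

Claude

*Autonomous unpublished manuscript*

Decisions based on noisy geospatial or panel data are often made by smoothing the data and plugging the result into a linear optimization problem. Recent work shows how to choose the best smoother in a given class. We ask which smoothers belong in the class: when is a plug-in policy *admissible*, so that no other policy has lower expected cost for some signals and higher cost for none? For Gaussian noise, bounded signals and nondegenerate affine smoothers, we answer this question for every compact feasible region. If the region is not a product, the policy is admissible exactly when it makes the same decisions as kriging. For products we give an exact blockwise criterion. With unbounded signals, the criterion survives on smooth regions and, up to one facet, on a class of polytopes that includes budgeted selection. It fails on regular polygons, where rotating the data is admissible up to a sharp critical angle. Finally, we construct a policy that dominates box-kernel smoothing under a budget constraint, by a margin that can grow linearly in the problem size.

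*Key words:* Decision-aware learning. Admissibility. Linear smoothers. Kriging.

## 1. Introduction

Many large planning problems have one noisy estimate for each cost coefficient. Planners reduce the noise by averaging over similar locations, and then optimize. Gupta, Huang, and Rusmevichientong, in *Decision-Aware Denoising* (henceforth GHR), model this practice by the problem

$$\min_{x\in\mathcal X}\ \mu^\top x, \tag{1}$$

where the signal $\mu\in\mathbb R^n$ is observed as $Z\sim\mathcal N(\mu,\Sigma)$. An *affine plug-in policy* solves (1) with $\mu$ replaced by $LZ+\ell$. Kernel smoothing, local regression and ridge regression all have this form. GHR show how to compete with the best member of a class of such policies.

A best-in-class guarantee leaves open whether the members of the class can be improved at no cost. Under squared error, Cohen (1966) settled the corresponding question. For $\Sigma=I$, the estimator $LZ$ is admissible exactly when $L$ is symmetric with eigenvalues in $[0,1]$, at most two of which equal one.

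That answer does not transfer to (1). A decision reveals very little of the estimate behind it, so a poor estimator can still make unimprovable decisions. We show that the answer for (1) depends on the matrix $L\Sigma$ and on how the feasible region splits into independent blocks.

### 1.1. Our Contributions

1. For bounded signals, we characterize admissibility of nondegenerate affine plug-in policies on every compact region (Theorem 4.1). Nadaraya–Watson smoothing with a positive definite kernel is admissible for decoupled decisions, but one budget constraint can make it inadmissible (Example 4.2).
2. We show that the improvements must use the downstream problem (Corollary 4.4).
3. For unbounded signals, we obtain the same criterion on smooth regions (Theorem 5.1) and a nearly identical necessary condition on a class of polytopes (Theorem 5.2). We also find policies that are dominated on every bounded set of signals with nonempty interior, yet admissible on the whole space (Theorem 5.3).
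4. We dominate the Gaussian-noise version of the policy in GHR's case study, with a saving of order $n$ on heterogeneous signals (Theorem 6.1).

### 1.2. Relationship to Prior Work

The closest work is Basu, Nguyen, and Sun (2021), who prove that the unsmoothed policy, $L=I$, is admissible for linear objectives on compact sets. Davarnia and Cornuéjols (2017) study when shrinkage improves that policy. We treat general $L$ and prove necessity as well as sufficiency.

Yamin (2025) proves inadmissibility of an unsmoothed plug-in rule for a different loss. Koch et al. (2026) establish minimax rates for thresholded linear smoothers. Barnes et al. (2024) ask which priors make a Bayes *estimator* linear. Here neither the competing policies nor their underlying estimates need be linear.

Several of our tools have classical roots. Lemma 3.3 is a finite-dimensional form of the separation argument behind complete class theorems (Wald, 1950). The two-point exchange (3) is the monotonicity argument of Karlin and Rubin (1956) and Matthes and Truax (1967), which Cohen and Sackrowitz (2005) used to dominate step-up tests. Lemma B.1 is in the spirit of Gruber's (1970) work on direct sums of convex bodies. The closed curves in Theorem 5.1 are analogous to the Ville cycles of consumer theory (Hurwicz and Richter, 1979).

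## 2. Model

The covariance $\Sigma\succ0$ is known. We work with $Y=\Sigma^{-1}Z$, which has density

$$p(y)\exp\left(\mu^\top y-\tfrac12\mu^\top\Sigma^{-1}\mu\right),\qquad p(y)\propto e^{-y^\top\Sigma y/2}.$$

Let $\mathcal X$ be compact with at least two points, and let $P=\operatorname{conv}\mathcal X$. The *direction space* of a convex set $Q$ is $\operatorname{span}(Q-Q)$, and $V$ denotes that of $P$.

For a subspace $W$, let $\Pi_W$ be the orthogonal projection and $\mu_W=\Pi_W\mu$. For a matrix $A$, let $A_W=\Pi_WA|_W$. We abbreviate "symmetric positive definite" to SPD.

### 2.1. Policies and Admissibility

A *policy* is a Borel map $x:\mathbb R^n\to P$. Values outside $\mathcal X$ are implemented by randomizing. Its expected cost is $R(\mu,x)=\mathbb E_\mu[\mu^\top x(Y)]$.

**Definition 2.1 (Admissibility).** A policy $x'$ *dominates* $x$ on $\mathcal M\subseteq\mathbb R^n$ if $R(\mu,x')\le R(\mu,x)$ for all $\mu\in\mathcal M$, with strict inequality for some. A policy that is not dominated is *admissible* on $\mathcal M$.

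Put $A=L\Sigma$. The affine plug-in policy is

$$x(y)\in\arg\min_{x\in\mathcal X}\ T(y)^\top x,\qquad T(y)=Ay+\ell,$$

with Borel tie-breaking. Sections 4 and 5 use the following assumption.

**Assumption 2.2 (Nondegenerate Smoother).** *The map $A_V$ is invertible.*

The minimizer is then unique almost everywhere. The assumption holds for every region if $A+A^\top\succ0$, the strict form of GHR's Assumption 6.4.

### 2.2. Blocks and Kriging

Call a compact convex set of positive dimension *coupled* if it is not the sum of two such sets with linearly independent direction spaces. Splitting repeatedly gives

$$P=P_1+\dots+P_K,\qquad V=V_1\oplus\dots\oplus V_K,$$

where each *block* $P_k$ is coupled and has direction space $V_k$. The cube has $n$ blocks.

The *budget polytope* $\{x\in[0,1]^n:\mathbf 1^\top x=B\}$, for an integer $0<B<n$, has one block. Indeed, each edge direction lies in a single $V_k$, every $e_i-e_j$ is an edge direction, and $(e_i-e_j)+(e_j-e_h)=e_i-e_h$.

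Draw an arc $k\to k'$ if $v^\top Au\ne0$ for some $v\in V_k$ and $u\in V_{k'}$. Informally, block $k$ uses the data of block $k'$. The strongly connected components of this graph are called *groups*.

**Definition 2.3 (Kriging Condition).** A group $\mathcal C$, with $W=\bigoplus_{k\in\mathcal C}V_k$, satisfies the *kriging condition* if there are numbers $\lambda_k>0$ such that

$$(v,u)\mapsto(\Lambda v)^\top Au\quad\text{is SPD on }W,$$

where $\Lambda:W\to W$ multiplies $V_k$ by $\lambda_k$.

The name has the following explanation. Kriging computes the posterior mean under a prior $\mathcal N(m,\Gamma)$, which is $(\Gamma^{-1}+\Sigma^{-1})^{-1}(y+\Gamma^{-1}m)$. Up to a positive factor, these are exactly the maps $Sy+b$ with $S$ SPD. Rescaling a block's costs does not change its decision, and a block row with an SPD diagonal block extends to an SPD matrix. So a group satisfying the condition makes the same decisions as kriging under some prior.

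## 3. Improving a Policy by Exchanges

All our improvements change the decision at several related data points at once.

**Definition 3.1 (Exchange).** An *exchange* is a bounded random pair $(g,u)\in\mathbb R^n\times\mathbb R^n$. It is *feasible* for a policy $x$ on a Borel set $E$ if $x(y+u)+g\in P$ for all $y\in E$ and all realizations. Its *saving* is

$$\gamma(\mu)=-\mathbb E\big[(\mu^\top g)\,e^{\mu^\top u}\big].$$

**Lemma 3.2 (Cost of an Exchange).** *Let $(g,u)$ be feasible on $E$. Let $f\ge0$ be Borel, vanish off $E$, and satisfy $f(y)\le p(y+u)$ for all realizations. Then*

$$x'(y)=x(y)+\mathbb E[g\,f(y-u)]/p(y)$$

*is a policy, and*

$$R(\mu,x)-R(\mu,x')=\gamma(\mu)\,e^{-\mu^\top\Sigma^{-1}\mu/2}\int f(y)e^{\mu^\top y}\,dy. \tag{2}$$

If $E$ is a ball, we may take $f$ to be a small constant on $E$. The cost reduction then has the sign of $\gamma$.

The simplest example takes the two values $(g,u)=\pm(-\varepsilon v,v)$ with equal probability. Its saving is

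$$\gamma(\mu)=\varepsilon\,(\mu^\top v)\sinh(\mu^\top v)\ge0. \tag{3}$$

Plug-in decisions do not change when the estimated costs are multiplied by a positive number. This scale invariance yields the following alternative.

**Lemma 3.3 (Exchange or Kriging).** *Let $Q$ be compact and convex with direction space $W\neq\{0\}$. Let $\mathcal U\subseteq W$ be nonempty and closed under positive scaling, and let $q:\mathcal U\to Q$ satisfy $q(ru)=q(u)$ for $r>0$. At least one of the following holds.*

*(a) There are a finitely valued exchange with $u\in\mathcal U$ and $q(u)+g\in\operatorname{relint}Q$, and constants $c,C>0$, such that*

$$\gamma(\mu)\ge c\|\mu_W\|^2\ \text{ if }\|\mu\|\le1,\qquad |\gamma(\mu)|\le C\|\mu_W\|^2e^{C\|\mu\|}\ \text{ for all }\mu. \tag{4}$$

*(b) There are $b\in W$ and a symmetric positive semidefinite map $S$ on $W$, not both zero, such that $q(u)$ minimizes $(b+Su)^\top x$ over $Q$ for every $u\in\mathcal U$.*

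## 4. Admissibility for Bounded Signals

We can now state the main result.

**Theorem 4.1 (Admissible Affine Plug-in Policies).** *Suppose Assumption 2.2 holds.*

*i) Suppose every group satisfies the kriging condition and the interior of $\mathcal M$ meets $V^\perp$. Then any policy whose cost is at most that of the plug-in policy on $\mathcal M$ equals it almost everywhere. In particular, the plug-in policy is admissible.*

*ii) Suppose some group fails the condition. Then the plug-in policy is inadmissible on every bounded $\mathcal M$ with nonempty interior.*

Both parts apply to $\mathcal M=\{\|\mu\|_\infty\le C\}$. On such a set, for a coupled region, the criterion reads

$$\text{the plug-in policy is admissible}\iff (L\Sigma)_V\text{ is SPD}.$$

It involves neither the offset $\ell$ nor the shape of the region within its affine hull.

**Example 4.2 (Kernel Smoothers).** Let $\Sigma=\operatorname{diag}(\sigma_i^2)$ and $L=N^{-1}G$. Here $G$ is an invertible, symmetric, entrywise nonnegative kernel matrix, and $N$ is the diagonal matrix of its row sums $N_i$.

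On the cube, symmetry forces $\lambda_i\propto N_i\sigma_i^2$ within each group. The policy is therefore admissible exactly when $G\succ0$. This holds even when $L$ fails Cohen's symmetry condition.

On the budget polytope, only one scaling factor is available. Assumption 2.2 still holds: if $v\perp\mathbf 1$ and $Av=c\mathbf 1$, then $L\mathbf 1=\mathbf 1$ gives $\Sigma v=c\mathbf 1$, so $v=0$. If $G_{ih}=G_{jh}=0$ for distinct $i,j,h$, then

$$(e_i-e_h)^\top(A-A^\top)(e_j-e_h)=G_{ij}\left(\sigma_j^2/N_i-\sigma_i^2/N_j\right).$$

Thus two neighbors with $N_i\sigma_i^2\ne N_j\sigma_j^2$, together with one distant site, make the policy inadmissible.

**Remark 4.3 (Nonlinear Denoisers).** Let $V=\mathbb R^n$, and let $x$ be any almost everywhere continuous policy with $x(ry)=x(y)$ for $r>0$. Median filters and other scale-equivariant denoisers have this invariance. Apply Lemma 3.3 to $x$ on its continuity points. Case (a), with $u$ rescaled, would dominate $x$ on any bounded set with nonempty interior. So if $x$ is admissible on such a set, it minimizes $(b+Sy)^\top x$ almost everywhere, for some $(b,S)\ne0$ with $S\succeq0$.

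### 4.1. Can the Improvement Be Decision-Blind?

In estimation, an inadmissible smoother can simply be replaced by a better one. No single replacement is safe for all decision problems.

**Corollary 4.4 (No Decision-Blind Improvement).** *Let $A+A^\top\succ0$ and $0\in\operatorname{int}\mathcal M$. Suppose a Borel denoiser $\tilde T$ has plug-in cost at most that of $T$ on $\mathcal M$, for every two-point region. Then $\tilde T(y)$ is a nonnegative multiple of $T(y)$ for almost every $y$.*

If such an $A$ is not symmetric, then on bounded signals its policy can be improved for every full-dimensional coupled region. The corollary shows that the improvement has to depend on the region.

## 5. Admissibility for Unbounded Signals

Part i) of Theorem 4.1 applies to $\mathcal M=\mathbb R^n$. Part ii) does not, because an exchange that saves money on moderate signals may lose on very large ones. The geometry of the region now matters. Assumption 2.2 remains in force.

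### 5.1. Smooth Feasible Regions

Call $P$ *smooth* if each relative boundary point has a unique supporting hyperplane within the affine hull.

**Theorem 5.1 (Smooth Regions).** *If $P$ is smooth, the plug-in policy is admissible on $\mathbb R^n$ if and only if $A_V$ is SPD.*

### 5.2. Polytopes

On polytopes we combine infinitely many exchanges, so that the losses of each are paid for by others at finer scales. Write $V_F$ for the direction space of a facet $F$.

**Theorem 5.2 (Polytopes).** *Let $P$ be a polytope of dimension at least two. Suppose that every facet $F$ is coupled with $A_{V_F}$ invertible. Suppose also that every open linear half-space of $V$ contains the inner normals of at least two facets. If the plug-in policy is admissible on $\mathbb R^n$, then $A_{V_F}$ is SPD for some facet $F$. In particular, $A_V-A_V^\top$ has rank at most two.*

The budget polytope with $2\le B\le n-2$ satisfies the geometric hypotheses. Its facets are smaller budget polytopes with normals $\pm\Pi_Ve_i$, and every nonzero vector of $V$ has two nonzero coordinates. There, an admissible smoother covered by the theorem must satisfy the kriging condition after one site is deleted.

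In general, the facet in the conclusion cannot be replaced by $P$.

**Theorem 5.3 (A Critical Angle).** *Let $P\subset\mathbb R^2$ be a regular $2m$-gon with $m\ge2$. Let $\Sigma=I$ and $\ell=0$, and let $L$ be rotation by $\alpha$, with $0<|\alpha|<\pi/2$. The plug-in policy is inadmissible on every bounded set with nonempty interior. On $\mathbb R^2$, it is admissible if $|\alpha|<\pi/(2m)$ and inadmissible if $|\alpha|>\pi/(2m)$.*

For example, with two unconstrained binary decisions, rotating the data by $44^\circ$ is admissible on $\mathbb R^2$, and rotating it by $46^\circ$ is not.

## 6. Case Study: Box Kernels under a Budget

GHR choose census tracts by applying a weighted box-kernel smoother and taking the best $B$. We consider this policy on the budget polytope, with independent Gaussian noise.

Let $G$ be the adjacency matrix of the neighborhood graph plus the identity, with at most $\Delta$ ones per row. Let $L=D_1GD_2$ for positive diagonal matrices $D_1,D_2$, and let $\ell=0$. We do not assume invertibility.

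A *wedge* is a triple of sites in which the middle one is adjacent to the other two, which are not adjacent to each other. Wedges are *separated* if they are disjoint and no edge joins them.

**Theorem 6.1 (Dominating the Box Kernel).** *Suppose there are $m\ge2$ separated wedges and $\min(B,n-B)\ge12\Delta$. There are explicit vectors $w_1,\dots,w_m$, each supported on one wedge and summing to one, and an explicit policy $x'$ that dominates the plug-in policy $x$ on $\mathbb R^n$. Moreover, whenever $\|\mu\|_\infty\le\kappa$,*

$$R(\mu,x)-R(\mu,x')\ \ge\ c\sum_{a=1}^m\Big(\mu^\top w_a-\frac1m\sum_{b=1}^m\mu^\top w_b\Big)^2 .$$

*Here $\kappa$ is any number, fixed in advance, that bounds $\Delta$, $n/\min(B,n-B)$, and the diagonal entries of $D_1^{\pm1},D_2^{\pm1},\Sigma^{\pm1}$. The constant $c>0$ depends only on $\kappa$.*

On a regular grid with a fixed bandwidth that reaches adjacent sites, $m$ is proportional to $n$. If the local contrasts $\mu^\top w_a$ have variance bounded away from zero, the saving is of order $n$. Inadmissibility therefore persists in relative terms in the small-data, large-scale regime. Our constant $c$ is very small, and we make no claim about the practical size of the saving.

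## 7. Conclusion

For bounded signals and coupled decisions, a nondegenerate affine smoother is admissible precisely when it decides as kriging does. Products of blocks allow blockwise rescaling and one-way sharing of data, and nothing more. This supports carrying out decision-aware tuning over Gaussian priors, whether or not one believes those priors.

A full classification for polytopes with unbounded signals remains open, and Theorem 5.3 shows that it must involve more than the blocks. General degenerate smoothers and non-Gaussian noise are also open.

## References

Barnes, L. P., A. Dytso, J. Liu, and H. V. Poor (2024). "Multivariate priors and the linearity of optimal Bayesian estimators under Gaussian noise". arXiv:2401.16701.

Basu, A., T. Nguyen, and A. Sun (2021). "Admissibility of solution estimators for stochastic optimization". *SIAM J. Math. Data Sci.* 3. arXiv:1901.06976.

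Cohen, A. (1966). "All admissible linear estimates of the mean vector". *Ann. Math. Statist.* 37.

Cohen, A. and H. B. Sackrowitz (2005). "Characterization of Bayes procedures for multiple endpoint problems and inadmissibility of the step-up procedure". *Ann. Statist.* 33.

Davarnia, D. and G. Cornuéjols (2017). "From estimation to optimization via shrinkage". *Oper. Res. Lett.* 45.

Gruber, P. M. (1970). "Zur Charakterisierung konvexer Körper. Über einen Satz von Rogers und Shephard. II". *Math. Ann.* 184.

Gupta, V., M. Huang, and P. Rusmevichientong. "Decision-aware denoising". Working paper.

Hurwicz, L. and M. K. Richter (1979). "Ville axioms and consumer theory". *Econometrica* 47.

Karlin, S. and H. Rubin (1956). "The theory of decision procedures for distributions with monotone likelihood ratio". *Ann. Math. Statist.* 27.

Koch, B., W. Chou, A. Bibaut, and N. Kallus (2026). "Policy learning with weak signals". arXiv:2610.10167.

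Matthes, T. K. and D. R. Truax (1967). "Tests of composite hypotheses for the multivariate exponential family". *Ann. Math. Statist.* 38.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Wald, A. (1950). *Statistical Decision Functions*. Wiley.

Yamin, J. C. (2025). "Poverty targeting with imperfect information". arXiv:2506.18188.

## Appendix A: Section 3 Proofs

### A.1. Proof of Lemma 3.2

If $f(y-u)>0$, then $x(y)+g\in P$ and $f(y-u)/p(y)\le1$. Hence $x'(y)$ is an average of points of $P$. For (2), Fubini's theorem and a translation give

$$\int\mu^\top\mathbb E[g f(y-u)]\,e^{\mu^\top y}dy=\mathbb E\big[(\mu^\top g)e^{\mu^\top u}\big]\int f(y)e^{\mu^\top y}dy.\qquad\square$$

### A.2. Proof of Lemma 3.3

In $W\times\operatorname{Sym}(W)$, consider the convex hull of the points $\big(g,\tfrac12(gu^\top+ug^\top)\big)$ with $u\in\mathcal U$ and $q(u)+g\in\operatorname{relint}Q$.

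Suppose it meets $\{0\}\times\{H:H\prec0\}$. Then there is a finitely valued exchange with $\mathbb Eg=0$ and $\mathbb E[(\mu^\top g)(\mu^\top u)]\le-c_0\|\mu_W\|^2$ for some $c_0>0$. Its saving equals $-\mathbb E[(\mu^\top g)(e^{\mu^\top u}-1)]$, which gives the second bound in (4). Taylor expansion gives the first bound for $\|\mu\|\le r$, for some $r>0$. Replacing $u$ by $ru$ changes the saving to $\gamma(r\mu)/r$ and proves (a).

Otherwise, a nonzero pair $(b,S)$ separates the two convex sets:

$$b^\top g+g^\top Su\ \ge\ \sup_{H\prec0}\operatorname{tr}(SH)$$

for all such $(g,u)$. The supremum is finite, so $S\succeq0$ and the supremum is zero. Since $\operatorname{relint}Q$ is dense in $Q$, (b) follows. $\square$

## Appendix B: Section 4 Proofs

We say that a point *minimizes $t$* over $Q$ if it minimizes $t^\top x$ there. We use two facts about a compact convex set $Q$ with nonempty interior (Rockafellar, 1970, Theorems 25.6 and 18.8).

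- **(F1)** The minimizers of $t$ form the closed convex hull of the limits of points $x_i$, where $x_i$ is the unique minimizer of some $t_i$ and $t_i\to t$.
- **(F2)** $Q$ is the intersection of its supporting half-spaces at *regular* boundary points, meaning those with a unique supporting hyperplane.

### B.1. An Auxiliary Lemma

**Lemma B.1 (Rigidity).** *Let $Q=\sum_{k\in\mathcal C}P_k$ have direction space $W$, and let $M:W\to W$ be linear. Suppose that whenever $t\in W$ has a unique minimizer over $Q$, that point also minimizes $Mt$. Then $M^\top$ acts on each $V_k$ as a scalar $\lambda_k\ge0$.*

*Proof.* Translate so that $P_k\subset V_k$. By (F1), every minimizer of any $t$ also minimizes $Mt$.

Let $U_k$ consist of the vectors in $W$ orthogonal to all $V_{k'}$ with $k'\in\mathcal C\setminus\{k\}$. It is a copy of the dual of $V_k$. Let $t\in U_k$ be an inner normal at a regular boundary point of $P_k$, and add to that point relative interior points of the other blocks. The resulting point of $Q$ minimizes only the nonnegative multiples of $t$. Hence $t$ is an eigenvector of $M$ with nonnegative eigenvalue.

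By (F2) and boundedness, these normals span $U_k$. Thus $U_k$ is a direct sum of eigenspaces, and each normal lies in one of them. In the dual coordinates on $V_k$, each inequality in (F2) involves the coordinates of only one eigenspace. If there were two eigenspaces, $P_k$ would be a product. Therefore $M=\lambda_k I$ on $U_k$, and taking transposes proves the claim. $\square$

### B.2. Proof of Theorem 4.1

Order the groups so that every arc leaving a group ends in an earlier one. The matrix of the form $v^\top Au$ on $V$ is then block triangular and invertible. So $A_W$ is invertible for the space $W$ of each group. Given a group, choose $y_0$ with $\Pi_WT(y_0)=0$.

**Part ii).** Take a group $\mathcal C$ that fails the condition, and let $Q=\sum_{k\in\mathcal C}P_k$. Let $\mathcal U$ consist of those $u\in W$ for which $A_Wu$ has a unique minimizer $q(u)$ over $Q$.

Suppose case (b) of Lemma 3.3 holds. Scaling $u$ to zero and to infinity shows that $q(u)$ minimizes both $b$ and $Su$. By (F1) at $t=0$, the points $q(u)$ have closed convex hull $Q$. Thus $b=0$, and so $S\ne0$.

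Lemma B.1, applied to $M=SA_W^{-1}$, gives

$$v^\top Su=(\Lambda v)^\top Au\qquad(v,u\in W),$$

with all $\lambda_k\ge0$ and some $\lambda_k>0$. Symmetry of $S$ gives $\lambda_k\,v^\top Au=\lambda_{k'}\,u^\top Av$ for $v\in V_k$ and $u\in V_{k'}$. Positivity of $\lambda_k$ therefore propagates along arcs to the whole group. Then $S$ is invertible, hence SPD, contrary to the choice of $\mathcal C$.

So case (a) holds. Choose $r>0$ with $r\|\mu\|\le1$ on $\mathcal M$. The $Q$-component of $x(y)$ minimizes $\Pi_WT(y)$. At each of the finitely many points $y_0+ru$, it equals the unique minimizer $q(u)$ and is therefore continuous. Hence $(g,ru)$ is feasible on a small ball around $y_0$. Its saving is at least $cr\|\mu_W\|^2$ on $\mathcal M$, and Lemma 3.2 gives a dominating policy.

**Part i).** Let $x'$ have cost at most that of $x$ on $\mathcal M$. Write $x'-x=\sum_kh_k$ with $h_k(y)\in V_k$. We argue by induction over the groups. Assume $h_k=0$ almost everywhere in all groups before $\mathcal C$, and put $h=\sum_{k\in\mathcal C}h_k$.

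Let $f_1,\dots,f_d$ be an orthonormal basis of $W$ for the inner product $(\Lambda v)^\top Au$. Let $\Phi$ have columns $A^\top\Lambda f_i$. These columns are orthogonal to the spaces of all later groups, and

$$\Phi\Phi^\top v=A^\top\Lambda v\qquad(v\in W). \tag{5}$$

Fix $\mu_0\in V^\perp\cap\operatorname{int}\mathcal M$. For small $\varepsilon>0$, the signal $\mu=\mu_0+\varepsilon\Phi\omega$ lies in $\mathcal M$ for every unit vector $\omega\in\mathbb R^d$. It satisfies $\mu^\top(x'-x)=\varepsilon\,h^\top\Phi\omega$ almost everywhere. After removing positive factors, the cost inequality at $\mu$ becomes

$$\int h(y)^\top\Phi\omega\ e^{\varepsilon\omega^\top\Phi^\top(y-y_0)}\,e^{\mu_0^\top y}p(y)\,dy\le0.$$

Average this over $\omega$. The spherical average of $\omega e^{\varepsilon\omega^\top z}$ is a positive multiple of $z$. Using (5), we obtain

$$\int\zeta(y)\sum_{k\in\mathcal C}\lambda_k\,h_k(y)^\top T(y)\,dy\le0$$

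for a positive function $\zeta$. Each summand is nonnegative because $x$ is optimal in each block. Where the minimizer is unique, a summand vanishes only if $h_k(y)=0$. This completes the induction. $\square$

### B.3. Proof of Corollary 4.4

For $\mathcal X=\{a,a+d\}$, the kriging condition is $d^\top Ad>0$, which holds. By Theorem 4.1 i), the two policies agree almost everywhere, so $(d^\top\tilde T(y))(d^\top T(y))\ge0$ almost everywhere. A countable dense set of directions shows that, for almost every $y$, this holds for all $d$. Since $T(y)\ne0$ almost everywhere, the claim follows. $\square$

## Appendix C: Section 5 Proofs

Throughout, $y_0$ satisfies $\Pi_VT(y_0)=0$.

### C.1. Proof of Theorem 5.1

Sufficiency follows from Theorem 4.1 i) with $\Lambda=I$.

For necessity, consider an exchange taking values in a compact subset of $V\times V$ on which $g^\top Au>0$. We claim that $(\varepsilon g,u)$ is feasible near $y_0$ for small $\varepsilon>0$.

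For $y$ in a small closed ball around $y_0$, we have $g^\top T(y+u)>0$. By smoothness, $g$ then points into $\operatorname{relint}P$ from every minimizer $z$ of $T(y+u)$. These pairs $(z,g)$ form a compact set. The condition $z+\varepsilon g\in\operatorname{relint}P$ is open and persists as $\varepsilon$ decreases. So one $\varepsilon$ works for all pairs, which proves the claim.

Suppose $A_V$ is not SPD. If $v^\top Av<0$ for some $v\in V$, the claim shows that exchange (3) is feasible, and we are done.

Otherwise the symmetric part $S$ of $A_V$ is positive semidefinite, and invertibility implies that the skew part is nonzero. On a plane where the skew form is nonzero, choose a basis $e,f$ with $e^\top Sf=0$ and $\omega=f^\top Ae>0$. The ellipse $u(\tau)=e\cos\tau+f\sin\tau$ satisfies

$$\dot u^\top Au=\omega+(f^\top Sf-e^\top Se)\sin\tau\cos\tau.$$

Replacing $(e,f)$ by $(re,f/r)$ preserves $\omega$, and a suitable $r$ makes the bracket arbitrarily small. So we may assume $\dot u^\top Au>0$ for all $\tau$.

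Let $\tau$ be uniform on $[0,2\pi]$, and put $g=\dot u+\delta\ddot u$ with $\delta>0$ small enough that $g^\top Au>0$. The term $(\mu^\top\dot u)e^{\mu^\top u}$ integrates to zero around the ellipse. Integrating the other term by parts gives

$$\gamma(\mu)=\delta\,\mathbb E\big[(\mu^\top\dot u)^2e^{\mu^\top u}\big].$$

This is nonnegative and not identically zero. The claim and Lemma 3.2 finish the proof. $\square$

### C.2. Proof of Theorem 5.2

Suppose no $A_{V_F}$ is SPD. We construct a dominating policy.

Apply the argument of Appendix B.2, part ii), to the single block $F$. This gives an exchange $(g_F,u_F)$ in $V_F\times V_F$, as in Lemma 3.3(a), with saving $\gamma_F$. Let $t_F\in V$ be the inner unit normal of $F$. Put $y_F=A_V^{-1}t_F$, $\mu_F=\Pi_{V_F}\mu$ and $d=\dim V$.

**Step 1: The policy.** For $k\ge0$, let $r_k=2-2^{-k}$ and $w_k=\delta4^{-k}$. Let $\mathcal B$ be a small ball around zero in $V$. Let $\mathcal B'$ be the unit ball of $\ker(\Pi_VA)$, which is a complement of $V$. Define

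$$E_{F,k}=y_0+r_ky_F+w_k\mathcal B+\mathcal B'.$$

For $y\in E_{F,k}$ there is $v\in\mathcal B$ with

$$\Pi_VT(y+w_ku_F)=r_kt_F+w_kA_V(u_F+v).$$

For small $\delta$, all minimizers of this vector lie in $F$. For small $\mathcal B$, chosen independently of $\delta$, they equal the unique minimizer of $Au_F$ over $F$. So $(g_F,w_ku_F)$ is feasible on $E_{F,k}$.

All these sets are uniformly bounded, so we may apply Lemma 3.2 with the same constant value of $f$ on each. Mix the resulting policies with weights proportional to $2^{-k}$. By (2), the cost reduction is a positive function of $\mu$ times

$$\sum_F\sum_{k\ge0}s_{F,k},\qquad s_{F,k}=\theta^k\,e^{r_k\mu^\top y_F}\,w_k^{-2}\,\psi_F(w_k\mu). \tag{6}$$

Here $\theta=4^{-(d+1)}/2$, and $\psi_F(\mu)$ is $\gamma_F(\mu)$ times the average of $e^{\mu^\top v}$ over $\mathcal B$. That average is at least one and at most exponential in $\|\mu\|$. So the functions $\psi_F$ satisfy (4), with common constants $c,C$ independent of $\delta$.

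The sum (6) depends only on $\mu_V$. It remains to show that it is positive for $\mu\in V\setminus\{0\}$.

**Step 2: A favorable facet.** By hypothesis, at least two facets satisfy $\mu^\top A_V^{-1}t_F>0$. Their normals are not parallel, so one of them has $\mu_F\ne0$. By compactness of the unit sphere, there is $\eta\in(0,1)$ such that every $\mu$ has a facet $F^*$ with

$$\mu^\top y_{F^*}\ge4\eta\|\mu\|,\qquad\|\mu_{F^*}\|\ge\eta\|\mu\|.$$

**Step 3: Paying for the losses.** Assume $C\delta\le\eta/4$, and let $j$ be the least index with $w_j\|\mu\|\le1$. By (4),

$$s_{F,k}\ge c\,\theta^k\|\mu_F\|^2e^{r_k\mu^\top y_F}\quad(k\ge j),\qquad |s_{F,k}|\le C\theta^k\|\mu_F\|^2e^{r_k\mu^\top y_F+Cw_k\|\mu\|}.$$

If $j=0$, we are done. Otherwise $\|\mu\|>4^{j-1}/\delta$. Put

$$\epsilon_j=\frac{2C}{c\eta^2}\,\theta^{-j}\exp\Big(-\frac{\eta2^j}{8\delta}\Big).$$

Consider first a facet with $\mu^\top y_F\ge\eta\|\mu\|$. For $k<j$ we have $r_j-r_k\ge2^{-k-1}$, so

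$$(r_k-r_j)\mu^\top y_F+Cw_k\|\mu\|\le-\eta2^{-k-2}\|\mu\|\le-\frac{\eta2^j}{8\delta}.$$

It follows that $\sum_{k<j}|s_{F,k}|\le\epsilon_j\,s_{F,j}$.

For any other facet,

$$\sum_{k<j}|s_{F,k}|\le2C\|\mu\|^2e^{3\eta\|\mu\|},\qquad\text{while}\qquad s_{F^*,j}\ge c\,\theta^j\eta^2\|\mu\|^2e^{4\eta\|\mu\|}.$$

It follows that $\sum_{k<j}|s_{F,k}|\le\epsilon_j\,s_{F^*,j}$.

Finally, $\sup_{j\ge1}\epsilon_j\to0$ as $\delta\to0$. Choose $\delta$ so that this supremum is less than the reciprocal of the number of facets. Then the terms with $k=j$ outweigh all terms with $k<j$, and (6) is positive.

The rank statement holds because a skew form that vanishes on a hyperplane has rank at most two. $\square$

### C.3. Proof of Theorem 5.3

For $m\ge3$, the polygon is coupled and $A$ is not symmetric. For $m=2$, its two blocks form one group and the off-diagonal entries of $A$ have opposite signs. Theorem 4.1 ii) gives the first claim in both cases.

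After translating and scaling, $P=\sum_{j=1}^m[0,d_j]$, where the unit vectors $d_j$ are spaced at angles $\pi/m$. Put $a_j=A^\top d_j$, so that $a_j^\top d_j=\cos\alpha$. Off the lines $a_j^\perp$, the policy is

$$x(y)=\sum_jd_j\,\mathbb I\{a_j^\top y<0\}.$$

**Small angles.** Let $x'$ have cost at most that of $x$ on $\mathbb R^2$. Represent $x'$ measurably with coefficients in $[0,1]$, for instance those of least norm. Then $x'-x=\sum_jg_jd_j$, where $|g_j|\le1$ and $g_j(y)\,a_j^\top y\ge0$. Define

$$H_j(\mu)=\int g_j(y)e^{\mu^\top y}p(y)\,dy,\qquad Q_j\mu=\mu-\frac{\mu^\top d_j}{\cos\alpha}\,a_j\ \in d_j^\perp.$$

The function $H_j$ is nondecreasing in the direction $a_j$. Hence

$$D_j(\mu):=(\mu^\top d_j)\big(H_j(\mu)-H_j(Q_j\mu)\big)\ge0.$$

The cost inequality is $\sum_j(\mu^\top d_j)H_j(\mu)\le0$, so

$$0\le\sum_jD_j(\mu)\le-\sum_j(\mu^\top d_j)H_j(Q_j\mu). \tag{7}$$

We show that the right side grows subexponentially. For $\nu\in d_j^\perp$ and $i\ne j$, taking components perpendicular to $a_i$ gives

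$$\|Q_i\nu\|=\frac{|d_j^\top a_i|}{\cos\alpha}\|\nu\|\le\vartheta\|\nu\|,\qquad\vartheta=\frac{\cos(\pi/m-|\alpha|)}{\cos\alpha}<1.$$

Let $M(r)$ be the maximum of $|H_j(\nu)|$ over all $j$ and all $\nu\in d_j^\perp$ with $\|\nu\|\le r$. Apply (7) at $\mu=\nu\pm a_j$, for which $Q_j\mu=\nu$ and $\mu^\top d_j=\pm\cos\alpha$. This yields

$$M(r)\le C(r+1)\,M(\vartheta r+C).$$

Iterating $O(\log r)$ times gives $M(r)\le e^{O(\log^2r)}$.

Now apply (7) at $\mu=ta_j$:

$$t\cos\alpha\int g_j(y)\big(e^{ta_j^\top y}-1\big)p(y)\,dy=D_j(ta_j)\le e^{o(|t|)}.$$

The integrand, including the factor $t$, is nonnegative. If $g_j$ were nonzero on a set of positive measure, the left side would grow at least exponentially as $t\to\infty$ or as $t\to-\infty$. Hence $x'=x$ almost everywhere.

**Large angles.** Take a unit vector on $a_1^\perp$, and let $z'$ be its orthogonal projection onto $d_1^\perp$, so that $\|z'\|=\cos\alpha$. Move the unit vector slightly toward $z'$ and call the result $z$.

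On and near the segment $[z,z']$, the number $a_1^\top y$ has the sign of $d_1^\top(z'-z)$. So $x(y)+z'-z\in P$ there. The same holds for the $2m$ rotations $(z_i,z_i')$ of $(z,z')$ through multiples of $\pi/m$.

Choose $i$ uniformly, let $u$ be uniform on $[z_i,z_i']$, and put $g=z_i'-z_i$. This exchange is feasible near zero and has saving

$$\gamma(\mu)=\frac1{2m}\sum_i\big(e^{\mu^\top z_i}-e^{\mu^\top z_i'}\big).$$

The polygon with vertices $z_i$ has inradius $\|z\|\cos(\pi/(2m))$. This exceeds $\cos\alpha$ if the initial move is small. Thus $z'$ is a convex combination of the $z_i$ with positive weights. Rotate this representation, apply Jensen's inequality, and sum over the rotations. This gives $\gamma(\mu)>0$ for all $\mu\ne0$. $\square$

## Appendix D: Proof of Theorem 6.1

All constants below are positive and depend only on $\kappa$. Write $D_3=D_2\Sigma$, so that $A=D_1GD_3$, and put $B_0=\min(B,n-B)$.

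**Step 1: Sign reversal on a wedge.** On a wedge, let $v=(1,-s,1)$ with $s\in\{5/4,7/4\}$, extended by zero. On that wedge $Gv=(1-s,\,2-s,\,1-s)$. These entries have magnitude at least $1/4$ and signs opposite to those of $v$.

The two values of $\mathbf 1^\top D_3^{-1}v$ differ by at least $1/(2\kappa^2)$. Choose $s$ so that this sum has magnitude at least $1/(4\kappa^2)$, and set

$$w_a=\frac{D_3^{-1}v}{\mathbf 1^\top D_3^{-1}v}.$$

Fix $a<b$. Let $u=w_a-w_b$, and let $J$ be the six sites of the two wedges. Then $\mathbf 1^\top u=0$ and $\|u\|_1\le C$, and $Au$ has at most $6\Delta$ nonzero entries. Since the wedges are separated,

$$u_i(Au)_i<0\quad\text{and}\quad|(Au)_i|\ge c_1\qquad(i\in J).$$

**Step 2: One exchange.** Let $E$ be the set of $y$ such that $|u^\top\Sigma y|\le\tau$, that $|T_i(y)|\le\tau$ for $i\in J$, and that at most $B_0/2$ sites have $|T_i(y)|>\tau$. It contains a neighborhood of zero.

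When $\|\mu\|_\infty\le\kappa$, the variables $u^\top\Sigma Y$ and $T_i(Y)$ have second moments at most $C$. By Markov's inequality, we can fix $\tau=\tau(\kappa)$ so that $\mathbb P_\mu(Y\in E)\ge1/2$ for all such $\mu$.

Put $r=3\tau/c_1$ and let $y\in E$. At $y+ru$, at most $B_0/2+6\Delta\le B_0$ sites have $|T_i|>\tau$. The policy therefore selects every site with $T_i<-\tau$ and none with $T_i>\tau$. Within $J$, it selects exactly the sites with $u_i>0$. At $y-ru$, the roles are reversed.

Hence the exchange $\pm(-u/\|u\|_\infty,\ ru)$ is feasible on $E$. On $E$ we also have $p(y\pm ru)\ge c_2p(y)$. Lemma 3.2 with $f=c_2\,p\,\mathbb I_E$ gives a policy $x^{ab}$ that differs from $x$ only on $J$ and satisfies

$$R(\mu,x)-R(\mu,x^{ab})=c_2\,\mathbb P_\mu(Y\in E)\,\frac{(\mu^\top u)\sinh(r\mu^\top u)}{\|u\|_\infty}.$$

This is nonnegative for every $\mu$ and positive when $\mu^\top u\ne0$. When $\|\mu\|_\infty\le\kappa$, it is at least $c\,(\mu^\top w_a-\mu^\top w_b)^2$.

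**Step 3: Combining the exchanges.** Define

$$x'=x+\frac1{m-1}\sum_{a<b}(x^{ab}-x).$$

Each wedge coordinate of $x'$ is an average of $m-1$ numbers in $[0,1]$. The other coordinates and the budget are unchanged, so $x'$ is a policy. Expected cost is linear in the policy. The theorem now follows from the identity $\sum_{a<b}(z_a-z_b)^2=m\sum_a(z_a-\bar z)^2$, applied to $z_a=\mu^\top w_a$. $\square$
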